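\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}

\title[Regularization with and without an $\ell^0$-term]{Tikhonov regularization with and without an $\ell^0$-term: resolution of Haar-sparse solutions for smoothing operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider linear equations $Ax=y$ whose operator is infinitely smoothing and injective on distributions. The solution has at most $s$ nonzero Haar coefficients, of modulus between $1/\rho$ and $\rho$, at scales down to $1/N$. For Tikhonov regularization with a penalty $\sum_\lambda\phi(|x_\lambda|)$, where $\phi$ is nondecreasing, unbounded, and positive and continuous away from zero, we determine the noise level needed for recovery. For $s\ge2$ it is $N^{-\kappa}$, where $\kappa$ equals $s\phi(\rho)/\phi(0+)$ up to factors depending only on the dimension. Hence polynomially small noise suffices if and only if the penalty contains an $\ell^0$-term. It does not suffice for $\ell^p$ penalties with a fixed $p>0$, whatever the weights and the parameter choice. For large $\rho$ it does not suffice for any convex penalty with sublevel sets bounded in $\ell^2$. For the periodic backward heat equation and sparse solutions in a smoothness ball, the uniform rate is of H\"older type for $p=0$ and at best logarithmic for every $p\in(0,1]$.
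\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Many penalties are available for the variational regularization of ill-posed equations under sparsity constraints, and the theory of convergence rates hardly tells them apart. For a fixed sparse solution, and under suitable range or injectivity conditions, the error is $\mathcal O(\delta)$ in the noise level $\delta$ for the $\ell^1$-norm \cite{GHS08,FG18} and for many non-convex separable penalties \cite{BL09,Gra10}. Wang, Lu, Hofmann and Cheng \cite{WLHC}, continuing \cite{WLMC13}, proved this rate in the $\ell^1$-norm for the penalty $\|x\|_{\ell^0}+\mathcal R(x)$ with a convex stabilizing functional $\mathcal R$. They also point out how expensive the $\ell^0$-term makes the minimization. One would therefore like to know whether this term achieves anything that its continuous substitutes do not. We show that it does. The difference lies in the constant of the linear rate and in the noise level at which that rate sets in.

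Let $Q=[0,1)^d$ and let $\{\psi_\lambda\}$ be the orthonormal Haar basis of the real space $L^2(Q)$. A wavelet supported on a dyadic cube of side $2^{-j}$ has level $|\lambda|=j$, and the constant function has level $0$. We identify a function with its coefficient sequence $x\in\ell^2$ and write $\|x\|_{\ell^0}$ for the number of nonzero coefficients. Let $A$ be a bounded linear operator from $\ell^2$ into a Banach space $Y$. Given data with $\|\yd-A\xdag\|\le\delta$, we denote by $\xad$ any global minimizer of
\begin{equation}\label{eq:Tik}
\Phi_\alpha^\delta(x):=\frac1q\|Ax-\yd\|^q+\alpha\,\Omega(x),\qquad x\in\ell^2,
\end{equation}
where $1\le q<\infty$, $\alpha>0$, and the penalty $\Omega:\ell^2\to[0,\infty]$ is proper.

For $s\in\mathbb N$ and $\rho\ge1$, let $\M_j=\M_j(s,\rho)$ be the set of sequences with at most $s$ nonzero components, all of level at most $j$ and of modulus in $[1/\rho,\rho]$. Throughout, $N:=2^j$. The level $j$ enters only the analysis, since (\ref{eq:Tik}) is minimized over all of $\ell^2$. Put
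\[
E_j(\delta):=\sup_{\xdag\in\M_j}\ \sup_{\|\yd-A\xdag\|\le\delta}\ \inf_{\alpha>0}\ \inf_{\xad}\ \|\xad-\xdag\|_{\ell^1},
\]
with $\inf\emptyset=\infty$, and define the \emph{resolution exponent}
\[
\kappa(\Omega;s,\rho):=\inf\big\{K>0:\ E_j(2^{-Kj})\to0\ \text{ as }j\to\infty\big\}.
\]
The parameter and the minimizer may be chosen here with knowledge of $\xdag$, so lower bounds for $\kappa$ apply to every parameter choice rule. Our upper bounds use explicit rules and hold for all minimizers.

The main result concerns operators that are infinitely smoothing and injective on distributions (Assumption~\ref{ass:A}), and penalties $\Omega(x)=\sum_\lambda\phi(|x_\lambda|)$ with $\phi$ as in Assumption~\ref{ass:phi}. For $s\ge2$ it reads
\begin{equation}\label{eq:main}
\frac13\cdot\frac{s\,\phi(\rho)}{\phi(0+)}\ \le\ \kappa(\Omega;s,\rho)\ \le\ 9d\cdot\frac{s\,\phi(\rho)}{\phi(0+)},
\end{equation}
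where division by zero gives $\infty$. These bounds do not depend on the operator. The exponent is finite exactly when $\phi$ jumps at the origin, that is, when $\Omega$ contains an $\ell^0$-term. If $\phi$ is continuous, the failure is not confined to a worst case: it occurs at every element of $\M_j$ with a component of level $j$. For non-separable penalties with bounded sublevel sets we prove a corresponding necessary condition. In particular, every convex stabilizing functional, used alone, has $\kappa=\infty$ for $s=1$ and large $\rho$.

Several earlier results are close to ours. For spikes on a grid and band-limited data, Donoho \cite{Don92} and Demanet and Nguyen \cite{DN15} showed that the best possible noise amplification is a power of the grid size, with exponent proportional to the sparsity. Lemma~\ref{lem:stab} is a multiscale analogue for general operators, and its first step is a form of Tur\'an's lemma on exponential sums \cite{Tur84}. It is known that the total variation norm of measures does not resolve close spikes of opposite sign; see \cite{DP15}. Our lower bounds use the idea behind that fact and behind null space conditions \cite{GN07}: one exhibits a cheaper vector with almost the same data. For a fixed matrix, $\ell^p$-minimization with small $p$ is equivalent to $\ell^0$-minimization \cite{PYL15}. We show that for our operators no fixed $p>0$ works at all resolutions, and that the critical order is $p\sim1/\log N$. Limits of convex or separable penalties in finite-dimensional problems are studied in \cite{CM22,TGV,ZWJ17}. To our knowledge, neither (\ref{eq:main}) nor a super-polynomial gap between the global minimizers for $p=0$ and $p>0$ was known.

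The paper is organized as follows. Section~\ref{se2} contains the assumptions and a conditional stability estimate for sparse vectors with unknown support. In Section~\ref{se3} we prove (\ref{eq:main}) and the results for non-separable penalties. Section~\ref{se4} treats weighted $\ell^p$ penalties and the backward heat equation. In Section~\ref{se5} we discuss the balance between the $\ell^0$-term and its convex complement, and the scope of the results.

\section{A conditional stability approach}\label{se2}

Fix a period $P\in\{1,2\}$, where $P=1$ is meant for periodic problems and $P=2$ for problems on the cube. Extend $x\in L^2(Q)$ by zero to the torus $\mathbb R^d/P\Z^d$, and set
\[
\hat x(\xi):=\int_Qx(t)e^{-2\pi\ii\,\xi\cdot t/P}\,dt,\qquad
\|x\|_{-m}^2:=\sum_{\xi\in\Z^d}(1+|\xi|)^{-2m}|\hat x(\xi)|^2 .
\]
Let $H^{-m}$ be the completion of $L^2(Q)$ in this norm. The following assumption is in force throughout.

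\begin{assumption}\label{ass:A}
For every $m\in\mathbb N$, the operator $A$ extends to an injective bounded operator from $H^{-m}$ to $Y$.
\end{assumption}

\begin{xmpl}\label{ex:A}
For $P=1$ and $Y=L^2(Q)$, the assumption holds for every convolution $\widehat{Ax}(\xi)=a(\xi)\hat x(\xi)$ whose symbol has no zeros and decays faster than any power. The backward heat equation corresponds to $a(\xi)=e^{-\beta|\xi|^2}$, $\beta>0$.

For $P=2$, let $U\subset\mathbb R^d$ be nonempty, open and bounded, and let $Y=L^2(U)$ or $Y=C(\overline U)$. The assumption holds for $Ax(u)=\int_Qk(u,t)x(t)\,dt$ with any of the kernels $e^{-|u-t|^2}$, $e^{-u\cdot t}$ and $e^{-\ii u\cdot t}$. The kernels are smooth, and injectivity follows because the Fourier--Laplace transform of a compactly supported distribution is entire.
\end{xmpl}

\begin{remark}
Under Assumption~\ref{ass:A} the range of $A^*$ consists of smooth functions. Hence the range condition $\psi_\lambda\in{\rm Range}(A^*)$ of \cite[Assumption~2]{WLHC} fails for every wavelet. Lemma~\ref{lem:stab} will replace it.
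\end{remark}

\begin{assumption}\label{ass:phi}
The penalty is $\Omega(x)=\sum_\lambda\phi(|x_\lambda|)$, where $\phi$ is nondecreasing on $[0,\infty)$, positive and continuous on $(0,\infty)$, and $\phi(0)=0$. If $\phi_0:=\phi(0+)$ is positive, we also require $\phi(t)\to\infty$ as $t\to\infty$.
\end{assumption}

\begin{xmpl}
The penalties $\|x\|_{\ell^0}+\frac\eta p\|x\|_{\ell^p}^p$, $\eta>0$, of \cite{WLHC} have $\phi_0=1$. We have $\phi_0=0$ for $\|x\|^p_{\ell^p}$ with any $p>0$, for the elastic net, and for $\phi(t)=\log(1+t/\varepsilon)$ and $\phi(t)=\min\{t,\varepsilon\}$ with fixed $\varepsilon>0$.
\end{xmpl}

We write $V_i$, $i\ge1$, for the functions that are constant on the dyadic cubes of side $2^{-i}$. Thus $V_i={\rm span}\{\psi_\lambda:|\lambda|<i\}$. The orthogonal projection onto $V_i$ is denoted by $\Pi_i$. Constants $c$ and $C$ may change from line to line, and they never depend on $j$ or $\delta$.

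\begin{lemma}\label{lem:stab}
Put $K_s:=(3s+1)d$. There is a constant $C$, depending only on $A$ and $s$, such that
\begin{equation}\label{eq:stab}
|x_\lambda|\le C\,2^{K_s|\lambda|}\,\|Ax\|\qquad\text{for all $\lambda$ and all $x$ with }\|x\|_{\ell^0}\le s.
\end{equation}
\end{lemma}
\begin{proof}
Let $n=3s+2$ and $K=K_s$. First consider a complex step function $g$ of one variable, supported in $[0,1]$, whose jumps lie among $t_1,\dots,t_n$. For all $\xi\in\Z$,
\[
u_0(\xi):=\xi\,\hat g(\xi)=\sum_{r=1}^nb_rz_r^\xi,\qquad z_r=e^{-2\pi\ii t_r/P},
\]
where the $b_r$ are a fixed multiple of the jumps. Define $u_r(\xi):=u_{r-1}(\xi+1)-z_ru_{r-1}(\xi)$. Then $u_n=0$, and $|u_r(0)|\le2^r\max_{0\le l<n}|u_0(l)|$ for $r<n$. Since $|z_r|=1$, the numbers $|u_{r-1}(\xi+1)|$ and $|u_{r-1}(\xi)|$ differ by at most $|u_r(\xi)|$. Downward induction on $r$ gives $|u_r(\xi)|\le C(1+|\xi|)^{n-1-r}\max_{0\le l<n}|u_0(l)|$. Hence
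\[
|\hat g(\xi)|\le C(1+|\xi|)^{3s}\max_{0\le l<n}|\hat g(l)|,
\]
with $C$ depending only on $s$. For $\xi=0$ this is trivial.

A function $x$ with $\|x\|_{\ell^0}\le s$ is constant on the cells of a product grid with at most $n$ nodes in each direction. Applying the last estimate in one variable after another, we obtain
\[
|\hat x(\xi)|\le C(1+|\xi|)^{3sd}\max_{l\in\{0,\dots,n-1\}^d}|\hat x(l)|,
\qquad\text{and so}\qquad \|x\|_{-K}\le C\|x\|_{-K-1}.
\]
The set $\{x:\|x\|_{\ell^0}\le s,\ \|x\|_{-K-1}=1\}$ is therefore bounded in $H^{-K}$, and relatively compact in $H^{-K-1}$. By Assumption~\ref{ass:A}, $\|Ax\|$ has a positive minimum on its closure. Consequently
\begin{equation}\label{eq:neg}
\|x\|_{-K}\le C\|Ax\|\qquad\text{whenever }\|x\|_{\ell^0}\le s.
\end{equation}

It remains to extract $x_\lambda$. Fix $b\in\mathbb N$ with $2^{bd}>s$. Among the $s+1$ blocks of levels $[i,i+b)$, where $i=|\lambda|+1+rb$ and $0\le r\le s$, one contains no level of a nonzero component of $x$. For this $i$, the function $x-\Pi_ix$ is supported in at most $s$ dyadic cubes of side $2^{-i-b}$. Hence every dyadic cube of side $2^{-i}$ has a subcube of side $2^{-i-b}$ on which $x$ equals the constant value of $\Pi_ix$. Testing $x$ with a smooth bump of integral one supported in that subcube gives
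\[
\|\Pi_ix\|_{L^\infty}\le C\,2^{(K+d/2)(i+b)}\|x\|_{-K}\le C\,2^{(K+d/2)|\lambda|}\|x\|_{-K}.
\]
Since $|x_\lambda|=|\langle\Pi_ix,\psi_\lambda\rangle|\le2^{-|\lambda|d/2}\|\Pi_ix\|_{L^\infty}$, the claim follows from (\ref{eq:neg}).
\end{proof}

\section{Convergence rates results}\label{se3}

We begin with penalties that contain an $\ell^0$-term. Two parameter choices are considered. The first is the a priori choice $\alpha=\gamma\delta^q$, which goes back to Cheng and Yamamoto \cite{CY00}. The second is the sequential discrepancy principle. For fixed $\alpha_0>0$, $0<\nu<1$ and $\tau>1$, it selects a minimizer for each of the parameters $\alpha_0,\nu\alpha_0,\nu^2\alpha_0,\dots$ and stops at the first one with $\|A\xad-\yd\|\le\tau\delta$.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:phi} hold with $\phi_0>0$, and put $B:=s\phi(\rho)/\phi_0$. Choose either $\alpha=\gamma\delta^q$ with a fixed $\gamma\ge\gamma_0:=2/(q\phi_0)$, or use the sequential discrepancy principle. There are $c,C>0$ such that for all $j$, all $\xdag\in\M_j$ and all $0<\delta\le cN^{-9dB}$, the minimizer $\xad$ has the same support as $\xdag$, and
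\[
\|\xad-\xdag\|_{\ell^1}\le C\,N^{(3s+1)d}\,\delta .
\]
\end{thm}
\begin{proof}
The sublevel sets of $\Omega$ are bounded in $\ell^2$, and $\Omega$ is weakly sequentially lower semi-continuous by Fatou's lemma. So minimizers exist. They satisfy
\begin{equation}\label{eq:min}
\frac1q\|A\xad-\yd\|^q+\alpha\,\Omega(\xad)\le\frac{\delta^q}q+\alpha\,\Omega(\xdag),\qquad\Omega(\xdag)\le s\phi(\rho).
\end{equation}
Let $I$ be the support of $\xdag$, and let $C_1,\varepsilon>0$ be given. Suppose that
\begin{equation}\label{eq:adm}
\Omega(x)\le\Omega(\xdag)+\phi_0/2\qquad\text{and}\qquad\|Ax-\yd\|\le C_1\delta .
\end{equation}
Then $x-\xdag$ has at most $s'\le B+s+\frac12$ nonzero components. Since $B\ge s\ge1$, we have $K_{s'}\le9dB$. Lemma~\ref{lem:stab} gives $|x_\lambda-\xdag_\lambda|\le CN^{9dB}\delta$ for $\lambda\in I$. The function $\phi$ is uniformly continuous on $[1/(2\rho),\rho+1]$. Hence, if $c=c(C_1,\varepsilon)$ is small enough,
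\begin{equation}\label{eq:onI}
x_\lambda\ne0\quad(\lambda\in I)\qquad\text{and}\qquad\sum_{\lambda\in I}\phi(|x_\lambda|)\ge\Omega(\xdag)-\varepsilon .
\end{equation}

Assume now that $\alpha\ge\gamma_0\delta^q$ and $\|A\xad-\yd\|\le C_1\delta$. By (\ref{eq:min}), the minimizer satisfies (\ref{eq:adm}). Taking $\varepsilon=\phi_0/4$, we find $\sum_{\lambda\notin I}\phi(|(\xad)_\lambda|)\le3\phi_0/4$, so this sum has no nonzero term. The support of $\xad$ is thus $I$, and Lemma~\ref{lem:stab} applied to $\xad-\xdag$ yields the error estimate.

For the a priori choice, the required bound on the residual follows from (\ref{eq:min}). The discrepancy principle terminates by (\ref{eq:min}), and we have to show that it returns $\alpha\ge\gamma_0\delta^q$. If $\alpha=\alpha_0$, this holds for small $c$. Otherwise suppose that $\alpha<\gamma_0\delta^q$, and let $x'$ be the minimizer selected for $\alpha/\nu$. Its residual exceeds $\tau\delta$, and by (\ref{eq:min}) it is at most a fixed multiple of $\delta$. Moreover (\ref{eq:min}) gives
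\[
\Omega(x')\le\Omega(\xdag)-\frac{\nu(\tau^q-1)}{q\gamma_0}.
\]
So $x'$ satisfies (\ref{eq:adm}) and contradicts (\ref{eq:onI}) for a sufficiently small $\varepsilon$.
\end{proof}

All lower bounds use the following consequence of $\Phi_\alpha^\delta(\xad)\le\Phi_\alpha^\delta(z)$:
\begin{equation}\label{eq:comp}
\yd=Az\quad\Longrightarrow\quad\Omega(\xad)\le\Omega(z)\quad\text{for every $\alpha>0$ and every minimizer.}
\end{equation}
Such data are admissible for $\xdag$ if $\|A(z-\xdag)\|\le\delta$. We therefore look for cheap vectors $z$ that imitate $\xdag$.

For a wavelet $\psi_\lambda$ of level $j\ge1$, let $\psi^{(l)}$ be its translate by $l/N$ along the first coordinate axis. We choose the direction so that $\psi^{(l)}$ is a Haar wavelet in $Q$ for $0\le l\le N/2$.

\begin{lemma}\label{lem:row}
Let $m\in\mathbb N$, let $s_0\ge2$ be even, and put $u=\sum_{l=0}^{s_0-1}(-1)^l\psi^{(l)}$. There is $C=C(A,m,s_0)$ such that, for every integer $L\ge s_0$ with $mL\le N/2$, there is a vector $w$ supported on level $j$ with
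\[
\|w\|_{\ell^0}\le m,\qquad\|w\|_{\ell^\infty}\le C/L,\qquad\|A(u-w)\|\le C(L/N)^m .
\]
\end{lemma}
\begin{proof}
Let $\pi_0,\dots,\pi_{m-1}$ be the Lagrange polynomials for the nodes $0,\dots,m-1$, and put
\[
w:=\sum_{i=0}^{m-1}c_i\,\psi^{(iL)},\qquad c_i:=\sum_{l=0}^{s_0-1}(-1)^l\pi_i(l/L).
\]
Pairing consecutive terms shows that $|c_i|\le C/L$. We have $\widehat{\psi^{(l)}}(\xi)=e^{-\ii l\omega}\hat\psi_\lambda(\xi)$ with $\omega=\pm2\pi\xi_1/(PN)$. Hence $\hat u-\hat w$ is $\hat\psi_\lambda$ times a signed sum of the interpolation errors of the function $r\mapsto e^{-\ii rL\omega}$ at the points $l/L\in[0,1]$. Each error is at most $C|L\omega|^m$. Thus $\|u-w\|_{-m}\le C(L/N)^m$, and Assumption~\ref{ass:A} applies.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:phi}, the bounds (\ref{eq:main}) hold for all $s\ge2$ and $\rho\ge1$. In particular, $\kappa(\Omega;s,\rho)$ is finite if and only if $\phi(0+)>0$. If $\phi(0+)=0$, it is also infinite for $\sum_\lambda v_\lambda\phi(|x_\lambda|)$ with arbitrary weights $v_\lambda>0$.
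\end{thm}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $s_0=2\lfloor s/2\rfloor$ and let $m$ be any positive integer with $m\phi_0<s_0\phi(\rho)$. With $C$ from Lemma~\ref{lem:row}, we can fix $L\ge s_0$ and $c_0\in(0,\rho)$ such that
\[
m\,\phi(C\rho/L)<s_0\,\phi(\rho-c_0).
\]
For large $j$ take $\xdag=\rho u\in\M_j$ and $z=\rho w$. The left-hand side bounds $\Omega(z)$ from above. The right-hand side bounds $\Omega(x)$ from below whenever $\|x-\xdag\|_{\ell^\infty}\le c_0$. By (\ref{eq:comp}), $E_j(C'N^{-m})\ge c_0$ for some $C'$ and all large $j$. Hence $\kappa\ge m$.

If $\phi_0=0$, then $m$ is arbitrary. Otherwise $s_0\phi(\rho)/\phi_0\ge2$, so the largest admissible $m$ is at least $\frac12s_0\phi(\rho)/\phi_0\ge\frac13s\phi(\rho)/\phi_0$.

In the weighted case take $s_0=2$, let $\psi_\lambda$ have the largest weight on level $j$, and fix $L$ with $m\phi(C\rho/L)<\phi(\rho/2)$. The penalty of $z$ is less than $v_\lambda\phi(\rho/2)$. Hence every minimizer has $|(\xad)_\lambda|<\rho/2$, while $\xdag_\lambda=\rho$.
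\end{proof}

The solutions used in this proof are special. A second construction replaces a single wavelet by a bounded number of coarser ones with small coefficients.

\begin{lemma}\label{lem:proj}
For every $m\in\mathbb N$ there are $C_m\ge1$ and, for all sufficiently large $J$, bounded linear projections $T_J$ of $\ell^2$ onto $V_J$ such that
\begin{itemize}
\item[(a)] $\|A(x-T_Jx)\|\le C_m2^{-mJ}\|x\|_{\ell^2}$ for all $x\in\ell^2$;
\item[(b)] $\|T_J\psi_\lambda\|_{\ell^0}\le C_m$ and $\|T_J\psi_\lambda\|_{\ell^1}\le C_m2^{-(|\lambda|-J)d/2}$ for $|\lambda|\ge J$.
\end{itemize}
In particular, $\|T_Jx\|_{\ell^1}\le C_m\|x\|_{\ell^1}$ for all $x\in\ell^1$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the space of polynomials of degree less than $m$. Fix $b$ so large that $\Pi_b$ is injective on $\mathcal P$. For $g\in L^1(Q)$ there is then a unique $Sg\in\Pi_b\mathcal P$ with $\int_Q(g-Sg)\pi=0$ for all $\pi\in\mathcal P$, and $\|Sg\|_{L^2}\le C\|g\|_{L^1}$. Let $S_D$ be this operator transported to a cube $D$, so that
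\begin{equation}\label{eq:SD}
\|S_Dg\|_{L^2}\le C|D|^{-1/2}\|g\|_{L^1(D)}\le C\|g\|_{L^2(D)} .
\end{equation}
For $J>b$ put $T_Jx:=\Pi_Jx+\sum_DS_D(x-\Pi_Jx)$, where $D$ runs through the dyadic cubes of side $2^{b-J}$. These operators are projections onto $V_J$, uniformly bounded on $L^2(Q)$.

On each $D$, the function $x-T_Jx$ is orthogonal to $\mathcal P$. By the Bramble--Hilbert lemma, every $\chi\in H^m(Q)$ is within $C2^{-mJ}\|\chi\|_{H^m}$ in $L^2(Q)$ of a function that belongs to $\mathcal P$ on each $D$. Duality gives $\|x-T_Jx\|_{-m}\le C2^{-mJ}\|x\|_{\ell^2}$, which proves (a).

If $|\lambda|\ge J$, then $T_J\psi_\lambda=S_D\psi_\lambda$ for a single $D$. This function has mean zero, so it is a combination of the $2^{bd}-1$ wavelets of level less than $J$ supported in $D$. Now (b) follows from (\ref{eq:SD}) and $\|\psi_\lambda\|_{L^1}=2^{-|\lambda|d/2}$.
\end{proof}

\begin{thm}\label{thm:every}
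Let Assumption~\ref{ass:phi} hold with $\phi_0=0$, and let $s\ge1$ and $\rho\ge1$. There is $c_0>0$ such that the following holds for every $m\in\mathbb N$, with some $C$ and for all large $j$. For every $\xdag\in\M_j$ with a nonzero component of level $j$, there are data with $\|\yd-A\xdag\|\le CN^{-m}$ such that
\[
\|\xad-\xdag\|_{\ell^\infty}\ge c_0\qquad\text{for every $\alpha>0$ and every minimizer.}
\]
\end{thm}
\begin{proof}
Put $\varepsilon=\phi(1/\rho)/2$. Here $\phi$ is uniformly continuous on $[0,\rho+1]$. So there is $c_0=c_0(\phi,s,\rho)>0$ such that $\|x-\xdag\|_{\ell^\infty}<c_0$ implies $\Omega(x)>\Omega(\xdag)-\varepsilon$.

Let $\xdag_\lambda\ne0$ with $|\lambda|=j$, and set $z:=\xdag+\xdag_\lambda(T_{j-i}\psi_\lambda-\psi_\lambda)$. Passing from $\xdag$ to $z$ deletes a component that costs at least $2\varepsilon$. It changes at most $C_m$ other components, each by at most $\rho C_m2^{-id/2}$. For a sufficiently large $i$, independent of $j$ and $\xdag$, we get $\Omega(z)\le\Omega(\xdag)-\varepsilon$. Since $\|A(z-\xdag)\|\le\rho C_m2^{mi}N^{-m}$, the claim follows from (\ref{eq:comp}).
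\end{proof}

Next we drop separability. As in \cite{WLHC}, a penalty is called \emph{stabilizing} if its sublevel sets are bounded in $\ell^2$. It may depend on $A$ in any way.

\begin{thm}\label{thm:general}
Let $\Omega$ be stabilizing, and suppose that $\kappa(\Omega;1,\rho)<\infty$ for every $\rho\ge1$. Then $\Omega$ is not convex, and
\begin{equation}\label{eq:count}
\lim_{k\to\infty}\ \limsup_{\|x\|_{\ell^2}\to0,\ \|x\|_{\ell^0}\le k}\ \Omega(x)=\infty .
\end{equation}
\end{thm}
\begin{proof}
We first show that no sublevel set $\mathcal S$ has the following property:
\begin{equation}\label{eq:star}
\text{for each $k$, all sufficiently small $x$ with $\|x\|_{\ell^0}\le k$ lie in the $\ell^2$-closure of $\mathcal S$.}
\end{equation}
Suppose otherwise, and put $\rho=1+\sup_{x\in\mathcal S}\|x\|_{\ell^2}$. Fix $m$, let $|\lambda|=j$ be large, and put $J=\lceil j/2\rceil$. By Lemma~\ref{lem:proj}(b), $\rho T_J\psi_\lambda$ lies in the closure of $\mathcal S$. By Lemma~\ref{lem:proj}(a), there is thus $z\in\mathcal S$ with $\|A(z-\rho\psi_\lambda)\|\le CN^{-m/2}$. All minimizers for the data $Az$ lie in $\mathcal S$ by (\ref{eq:comp}), so their distance from $\rho\psi_\lambda$ is at least $1$. Hence $\kappa(\Omega;1,\rho)\ge m/2$ for every $m$, contrary to the hypothesis.

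If (\ref{eq:count}) failed, some sublevel set would satisfy (\ref{eq:star}). This proves (\ref{eq:count}).

Now suppose that $\Omega$ is convex. We shall again derive (\ref{eq:star}), using the following observation. If a convex subset of an $\ell^1$-space has points within distance $\frac12$ of every signed unit vector, then its closure contains the closed ball of radius $\frac12$. Indeed, every functional of norm one has supremum at least $\frac12$ on the set, and the Hahn--Banach theorem applies.

Choose an integer $K$ with $E_j(2^{-Kj})\to0$ for $s=\rho=1$. Put $m=2K+1$ and $\varepsilon=1/(2C_m)$. Fix $j_1$ such that, for $j\ge j_1$ and $J=\lceil j/2\rceil$, the projection $T_J$ is defined and
\begin{equation}\label{eq:j1}
E_j(2^{-Kj})<\varepsilon,\qquad C_m2^{-(j-J)d/2}\le\tfrac12,\qquad3C_m2^{-mJ}\le2^{-Kj}.
\end{equation}
For $|\lambda|\le j_1$, the first inequality provides minimizers $z_\lambda^\pm$ with $\|z_\lambda^\pm\mp\psi_\lambda\|_{\ell^1}<\varepsilon$. These finitely many vectors have finite penalty, so they lie in one sublevel set $\mathcal S$. We show by induction on the level that this same set contains such vectors $z_\lambda^\pm$ for all $\lambda$.

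Let $|\lambda|=j>j_1$, and let $\mathcal C\subset\mathcal S$ be the convex hull of the $z_\mu^\pm$ with $|\mu|<J$. The set $T_J\mathcal C\subset V_J$ is compact and convex, and $\|T_Jz_\mu^\pm\mp\psi_\mu\|_{\ell^1}\le C_m\varepsilon=\frac12$. By the observation and (\ref{eq:j1}), it contains $\pm T_J\psi_\lambda$. So for either sign there is $z\in\mathcal C$ with $T_J(z\mp\psi_\lambda)=0$. As $\|z\mp\psi_\lambda\|_{\ell^2}\le3$, Lemma~\ref{lem:proj}(a) and (\ref{eq:j1}) give $\|A(z\mp\psi_\lambda)\|\le2^{-Kj}$. Hence some minimizer for the data $Az$ is within $\varepsilon$ of $\pm\psi_\lambda$ in $\ell^1$. It lies in $\mathcal S$ by (\ref{eq:comp}), which completes the induction.

Since $\varepsilon\le\frac12$, the observation applies to $\mathcal S\cap\ell^1$. The closure of $\mathcal S$ therefore contains the $\ell^1$-ball of radius $\frac12$. This implies (\ref{eq:star}), a contradiction.
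\end{proof}

\section{The special case of $\ell^p$ penalties}\label{se4}

For penalties of power type we can measure the loss. We allow arbitrary weights, so the loss cannot be blamed on the normalization of the basis.

\begin{assumption}\label{ass:p}
For some $0<p\le1$ the penalty has the following properties.
\begin{itemize}
\item[(a)] The functions $t\mapsto\Omega(t\psi_\lambda)$ are finite and strictly increasing on $[0,\infty)$, and $\Omega(x)\ge\Omega(|x_\lambda|\psi_\lambda)$ for all $x$ and $\lambda$.
\item[(b)] If $w$ is supported on level $j$ and $\|w\|_{\ell^p}\le1$, then $\Omega(tw)\le\max_{|\mu|=j}\Omega(t\psi_\mu)$ for all $t>0$.
\end{itemize}
\end{assumption}

\begin{xmpl}\label{ex:p}
The assumption holds for $\sum_\lambda(v_\lambda|x_\lambda|^p+v'_\lambda|x_\lambda|^r)$ with $r\ge p$, $v_\lambda>0$ and $v'_\lambda\ge0$, because then $\Omega(tw)\le\sum_\mu|w_\mu|^p\,\Omega(t\psi_\mu)$ in (b). With $p=1$, it holds for every convex penalty that is invariant under changes of the signs of the components, finite on finite sequences, and zero exactly at the origin. For (a), note that $x_\lambda\psi_\lambda$ is the midpoint of $x$ and the vector obtained from $x$ by reversing all other signs.
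\end{xmpl}

\begin{thm}\label{thm:lp}
Let Assumption~\ref{ass:p} hold and let $m\in\mathbb N$. For all $j\ge j_0$ and $t>0$, there are distinct wavelets $\psi_\lambda,\psi_{\lambda'}$ of level $j$ and data $\yd$ such that $\xdag=t(\psi_\lambda-\psi_{\lambda'})$ satisfies $\|\yd-A\xdag\|\le CtN^{-m}$ and
\begin{equation}\label{eq:fail}
\|\xad-\xdag\|_{\ell^\infty}\ge t/2\qquad\text{for every $\alpha>0$ and every minimizer.}
\end{equation}
If $A$ is a periodic convolution as in Example~\ref{ex:A}, then (\ref{eq:fail}) can be achieved with
\begin{equation}\label{eq:symbol}
\|\yd-A\xdag\|\le2t\sup_{|\xi|>cN}|a(\xi)| .
\end{equation}
The constants $j_0$ and $C$ depend only on $A$, $m$ and $p$, and $c>0$ depends only on $p$.
\end{thm}
\begin{proof}
Let $\lambda$ maximize $\Omega(\frac t2\psi_\lambda)$ on level $j$, and put $u=\psi^{(0)}-\psi^{(1)}$. If $w$ is supported on level $j$ and $\|w\|_{\ell^p}\le\frac12$, then $\Omega(tw)\le\Omega(\frac t2\psi_\lambda)$ by (b). For $\yd=tAw$ we get $|(\xad)_\lambda|\le t/2$ from (\ref{eq:comp}) and (a). This gives (\ref{eq:fail}) for $\xdag=tu$. Lemma~\ref{lem:row} with a large fixed $L$ supplies such a $w$ and proves the first claim.

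In the periodic case, let $\psi^{(l)}$, $l\in\Z$, denote the translate by $l/N$ modulo one in the positive direction. Take a real Schwartz function $G$ on $\mathbb R$ whose Fourier transform $\int G(r)e^{-2\pi\ii r\omega}dr$ equals one for $|\omega|\le\frac14$ and vanishes for $|\omega|\ge\frac12$. By Poisson summation,
\[
\sum_{k\in\Z}G(r-k)\,e^{-2\pi\ii k\omega}=e^{-2\pi\ii r\omega}\qquad\text{for }r\in\mathbb R,\ |\omega|\le\tfrac14 .
\]
For $L\in\mathbb N$ put $c_k=G(-k)-G(1/L-k)$ and $w=\sum_{k\in\Z}c_k\psi^{(kL)}$. The numbers $Lc_k$ decay faster than any power of $|k|$, uniformly in $L$. Hence $\|w\|_{\ell^p}^p\le\sum_k|c_k|^p\le CL^{-p}$, and we can fix $L=L(p)$ with $\|w\|_{\ell^p}\le\frac12$. The summation formula with $\omega=L\xi_1/N$ shows that $\hat w(\xi)=\hat u(\xi)$ for $|\xi_1|\le N/(4L)$. Since $\|u-w\|_{\ell^2}\le2$, we obtain (\ref{eq:symbol}) with $c=1/(4L)$.
\end{proof}

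We now express the gap through uniform convergence rates. For $\sigma>0$ put
\[
\mathcal R_\sigma(x):=\sum_\lambda4^{\sigma|\lambda|}x_\lambda^2,\qquad
\mathcal B_s:=\{x:\ \|x\|_{\ell^0}\le s,\ \mathcal R_\sigma(x)\le1\}.
\]
No finest level and no lower bound on the nonzero coefficients is imposed.

\begin{thm}\label{thm:heat}
Let $s\ge2$.
\begin{itemize}
\item[(a)] For $\Omega=\|\cdot\|_{\ell^0}+\mathcal R_\sigma$ and $\alpha=\delta^q$, all minimizers satisfy
\[
\|\xad-\xdag\|_{\ell^1}\le C\,\delta^{\sigma/(\sigma+(6s+7)d)}\qquad\text{for all }\xdag\in\mathcal B_s,\ \delta>0.
\]
\item[(b)] Let $A$ be the periodic heat operator of Example~\ref{ex:A}, and let $0<p\le1$. Let $\Omega=\|\cdot\|_{\ell^p}^p+\mathcal R_\sigma$, or let $\Omega$ be any penalty that satisfies Assumption~\ref{ass:p} with this $p$, possibly depending on $\delta$. For every small $\delta>0$ there are $\xdag\in\mathcal B_s$ and data with $\|\yd-A\xdag\|\le\delta$ such that
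\[
\|\xad-\xdag\|_{\ell^\infty}\ge c\,\big(\log(1/\delta)\big)^{-\sigma/2}\qquad\text{for every $\alpha>0$ and every minimizer.}
\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Minimizers exist as in Theorem~\ref{thm:upper}. Comparison with $\xdag$ gives $\Omega(\xad)\le s+2$ and $\|A\xad-\yd\|\le C\delta$. So $v=\xad-\xdag$ has at most $2s+2$ nonzero components. With $K=K_{2s+2}=(6s+7)d$, Lemma~\ref{lem:stab} yields
\[
|v_\lambda|\le C\min\{2^{K|\lambda|}\delta,\ 2^{-\sigma|\lambda|}\}\le C\delta^{\sigma/(\sigma+K)} .
\]

(b) Apply Theorem~\ref{thm:lp} with $t=N^{-\sigma}/2$, so that $\xdag\in\mathcal B_s$. The right-hand side of (\ref{eq:symbol}) is at most $e^{-\beta c^2N^2}$. For the smallest $j$ at which this number is at most $\delta$, we have $N\le C\sqrt{\log(1/\delta)}$. The claim follows from (\ref{eq:fail}).
\end{proof}

\begin{remark}
For $0<\sigma<1/2$, the functional $\mathcal R_\sigma$ is equivalent to the squared Sobolev norm of order $\sigma$. The rate in (b) is then the classical $L^2$-rate of linear methods on the whole Sobolev ball; see \cite{Hoh00}. In this uniform sense, an $\ell^p$ penalty gains nothing from the sparsity of the solution, however small $p>0$ is.
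\end{remark}

Finally we let $p$ depend on the resolution. We define $\kappa$ as before, using the penalty $\|x\|_{\ell^p}^p$ with $p=p_j\in(0,1]$ on $\M_j$.

\begin{thm}\label{thm:pj}
Let $s\ge2$, $\rho\ge1$ and $K=K_{3s+2}$. If $jp_j\to\infty$, then $\kappa=\infty$. If $jp_j\le1/(2K+2)$ for all large $j$, then $\kappa\le K+1$.
\end{thm}
\begin{proof}
In the first case fix $m$, and use Lemma~\ref{lem:row} with $s_0=2$ and $L=\lceil\sqrt N\rceil$. For large $j$ we have $\|w\|_{\ell^p}^p\le m(C/L)^p<2^{-p}$. By (\ref{eq:comp}) with $z=w$ and $\xdag=u$, we get $E_j(CN^{-m/2})\ge\frac12$. Since $m$ is arbitrary, $\kappa=\infty$.

In the second case take $\delta=N^{-K-1}$ and $\alpha=4\delta^q/q$. Minimizers exist as in Theorem~\ref{thm:upper}. For large $j$ they satisfy $\|A\xad-\yd\|\le C\delta$ and
\begin{equation}\label{eq:pbound}
\|\xad\|_{\ell^p}^p\le\|\xdag\|_{\ell^p}^p+\tfrac14\le s+1 .
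\end{equation}
Let $x'$ consist of the components of $\xad$ of modulus at least $\delta^2$. Since $\delta^{-2p}\le2$, we have $\|x'\|_{\ell^0}\le2s+2$. Also $\|\xad-x'\|_{\ell^2}^2\le(s+1)\delta^{2(2-p)}\le C\delta^2$. Lemma~\ref{lem:stab}, applied to $x'-\xdag$, now shows that $|(\xad)_\lambda-\xdag_\lambda|\le C/N$ on the support $I$ of $\xdag$. By (\ref{eq:pbound}), $\sum_{\lambda\notin I}|(\xad)_\lambda|^p\le\frac12$ for large $j$. Hence $\|\xad-\xdag\|_{\ell^1}\le C/N+2^{-1/p}$, which tends to zero.
\end{proof}

\section{Extended discussion}\label{se5}

For the penalty $\|x\|_{\ell^0}+\frac\eta2\|x\|_{\ell^2}^2$, the influence of $\eta$ on the constants in the error estimates was studied in \cite[Section~4]{WLHC}. In our setting, (\ref{eq:main}) shows that for $s\ge2$ the resolution exponent is of order $s(1+\eta\rho^2)$. So $\eta$ determines the power of $N$ to which the noise must be reduced. For $\eta\le\rho^{-2}$ the exponent is of order $s$. No method has a smaller order if $\rho\ge2^{s-1}$. Indeed, the vector $v=\sum_{l<s}(-1)^l\binom{s-1}{l}\psi^{(l)}$ then belongs to $\M_j$ and satisfies $\|Av\|\le C\|v\|_{1-s}\le CN^{1-s}$, so it cannot be distinguished from zero at this noise level.

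The closing discussion of \cite{WLHC} leaves open whether regularized solutions can be forced into the subspace spanned by the true support, which would justify the choice $\alpha\sim\delta^q$. For the operators and separable penalties considered here, Theorem~\ref{thm:upper} shows that this happens at a noise level polynomial in $1/N$. The reason is that a bound on $\|x\|_{\ell^0}$ is already a conditional stability constraint, by Lemma~\ref{lem:stab}. A separable penalty that is continuous at zero gives no such bound, because it charges almost nothing for any fixed number of small coefficients.

Our results concern linear operators, the Haar basis, deterministic noise and global minimizers. We do not provide an efficient minimization algorithm. The constant in Lemma~\ref{lem:stab} comes from compactness and is not explicit, although the exponent is. We make no claim about non-separable convex penalties that are neither stabilizing nor covered by Assumption~\ref{ass:p}. Continuous penalties that approach the $\ell^0$-term as the resolution grows can succeed, as Theorem~\ref{thm:pj} shows.

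\end{document}
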